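# Smoothing deep ReLU networks along one direction, and faster size-independent training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of a deep ReLU network is neither convex nor differentiable. The best known training guarantees that do not depend on the size of the network treat it as an arbitrary Lipschitz function and need $O(\delta^{-1}\varepsilon^{-3})$ gradient steps to reach a $(\delta,\varepsilon)$-stationary point. We exhibit an explicit direction, involving only the biases, such that averaging the risk over a segment of length at most $\delta$ in this one direction gives a function whose full gradient is $O(1/\delta)$-Lipschitz. This holds for all depths, all widths, and all compactly supported data distributions. For $\delta\le\varepsilon$ we deduce that a $(\delta,\varepsilon)$-stationary point of the risk with weight decay can be found in $O(\delta^{-1}\varepsilon^{-3/2})$ minibatch steps, with no increase in the order of the number of samples. It can also be found with $O(\delta^{-1}\varepsilon^{-7/3})$ evaluations of the backpropagation gradient or, for $n$ data points, with the work of $O(n^{2/3}\delta^{-1}\varepsilon^{-2})$ single-sample backpropagations. All constants depend only on the depth and on norm bounds.

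## 1 Introduction

Artificial neural networks (ANNs) with the rectified linear unit (ReLU) activation are trained with the vector that backpropagation returns, although their risk is not differentiable. Dereich, Do, Jentzen, and Weber [7] show that this generalized gradient is a limiting Fréchet subgradient of the risk at every parameter. Their stated purpose is to make convergence results for training possible. This article concerns the quantitative form of that goal: how much computation is needed to reach an approximately stationary point?

The standard notion of approximate stationarity goes back to Goldstein [10]. For a locally Lipschitz function $f$ with Clarke subdifferential $\partial f$ let
$$\partial_\delta f(\theta)=\operatorname{conv}\bigcup_{|\vartheta-\theta|\le\delta}\partial f(\vartheta).$$
The point $\theta$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(\theta))\le\varepsilon$. For every Lipschitz function that is bounded below, such a point can be found with $O(\delta^{-1}\varepsilon^{-3})$ gradient evaluations, independently of the dimension [26, 6, 4]. To our knowledge, no better size-independent bound was known for deep ReLU networks.

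Our starting point is an auxiliary step in [7, Lemma 3.8]. If the biases are lowered by amounts that increase with the layer, then all pre-activations decrease, for all inputs at once. In [7] this serves to pass to a one-sided limit. We turn it into a transversality estimate, and show that a single line crosses all kinks of the risk fast enough to smooth them simultaneously.

The following theorem collects the results. We write $|\cdot|$ for the Euclidean (Frobenius) norm, $\mathbb B_r$ for the closed centered ball of radius $r$, and $\odot$ for the entrywise product.

**Theorem 1.1.** *There exists a universal constant $c$ with the following property. Let $L\ge2$, let $\ell_0,\dots,\ell_L\in\mathbb N$, let $d=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$, and write $\theta\in\mathbb R^d$ as $\theta=(W^k,b^k)_{k=1}^L$ with $W^k\in\mathbb R^{\ell_k\times\ell_{k-1}}$, $b^k\in\mathbb R^{\ell_k}$. Let $\mu$ be a compactly supported probability measure on $\mathbb R^{\ell_0}\times\mathbb R^{\ell_L}$ and let $H\in C^1(\mathbb R^{\ell_L}\times\mathbb R^{\ell_L},[0,\infty))$. For every $\theta$ and every $(x,y)$ let*
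$$h^0=x,\qquad z^k=W^kh^{k-1}+b^k,\qquad \chi^k_i=\mathbb 1_{\{z^k_i>0\}},\qquad h^k=\chi^k\odot z^k, \tag{1}$$
$$e^L=\nabla_zH(z^L,y),\qquad q^k=(W^{k+1})^\top e^{k+1},\qquad e^k=\chi^k\odot q^k\quad(1\le k<L), \tag{2}$$
*and let*
$$g=\bigl(e^k(h^{k-1})^\top,e^k\bigr)_{k=1}^L,\qquad \mathcal L(\theta)=\int H(z^L,y)\,d\mu,\qquad\mathcal G(\theta)=\int g\,d\mu .$$
*Let $R\ge2$ satisfy for all $(x,y)\in\operatorname{supp}\mu$ and all $z,z'\in\mathbb R^{\ell_L}$ that*
$$|x|\le R,\qquad|\nabla_zH(0,y)|\le R,\qquad|\nabla_zH(z,y)-\nabla_zH(z',y)|\le R|z-z'|. \tag{3}$$
*Let $V(\theta)\in\mathbb R^d$ be the vector whose entry at the position of $b^k_i$, $k<L$, equals*
$$(4R)^{k-L}\bigl(|W^k_{i,\cdot}|^2+|W^{k+1}_{\cdot,i}|^2\bigr)^{1/2} \tag{4}$$
*and whose other entries vanish. Let $\lambda\in(0,1]$, $f=\mathcal L+\frac\lambda2|\cdot|^2$, and $\theta_0\in\mathbb R^d$ satisfy*
$$f(\theta_0)+1\le\tfrac\lambda2(R-1)^2, \tag{5}$$
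*let $0<\delta\le\varepsilon\le1$, and let $\mathfrak C=R^{cL}$. Then:*

*(i) On $\{|\theta|<R\}$ the function $\mathcal L_\delta(\theta)=\frac1\delta\int_0^\delta\mathcal L(\theta-sV(\theta))\,ds$ has a $\mathfrak C/\delta$-Lipschitz gradient, and*
$$|\mathcal L_\delta(\theta)-\mathcal L(\theta)|+\operatorname{dist}\bigl(\nabla\mathcal L_\delta(\theta),\partial_\delta\mathcal L(\theta)\bigr)\le\mathfrak C\delta .$$

*(ii) A randomized method finds $\Theta$ with $\mathbb E[\operatorname{dist}(0,\partial_\delta f(\Theta))]\le\varepsilon$ in at most $\mathfrak C\delta^{-1}\varepsilon^{-3/2}$ steps of two minibatches each. It draws at most $\mathfrak C\delta^{-1}\varepsilon^{-3}$ samples from $\mu$ and evaluates $g$ once per sample.*

*(iii) The same accuracy is reached in the same number of steps with at most $\mathfrak C\delta^{-1}\varepsilon^{-7/3}$ evaluations of $\mathcal G$ and no other access to $\mu$.*

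*(iv) If $\mu$ is the empirical measure of $n$ points, the same accuracy is reached in the same number of steps with at most $\mathfrak Cn^{2/3}\delta^{-1}\varepsilon^{-2}$ units of work in expectation.*

*(v) A deterministic method finds a $(\delta,\varepsilon)$-stationary point of $f$ with at most $\mathfrak C\delta^{-1}\varepsilon^{-3}$ evaluations of $\mathcal G$ and no other access to $\mu$.*

Equations (1) and (2) are the forward and backward passes of a fully-connected ReLU network. Thus $g$ is the output of backpropagation for one sample, and $\mathcal G$ is the generalized gradient of [7]. Assumption (3) covers the squared loss and the cross-entropy loss. The measure $\mu$ need not have a density, and no margin or genericity condition is imposed.

The vector $V(\theta)$ shifts the bias of each hidden neuron in proportion to the norm of the weights attached to that neuron. The weight decay only confines the iterates, and (5) can always be arranged by enlarging $R$. A *unit of work* is the cost of one single-sample backpropagation: $O(d)$ elementary real operations, including comparisons, square roots, and random draws, and one evaluation of $\nabla_zH$.

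The table compares Theorem 1.1 with the best size-independent bounds known to us.

| Access to the data | Quantity counted | Previous bound | Theorem 1.1 |
|---|---|---|---|
| samples | sequential steps | $\delta^{-1}\varepsilon^{-3}$ [4] | $\delta^{-1}\varepsilon^{-3/2}$ |
| exact gradients | evaluations | $\delta^{-1}\varepsilon^{-3}$ [26, 6, 4] | $\delta^{-1}\varepsilon^{-7/3}$ |
| $n\le\varepsilon^{-3/2}$ data points | units of work | $\delta^{-1}\varepsilon^{-3}$ [4] | $n^{2/3}\delta^{-1}\varepsilon^{-2}$ |
| exact gradients, no randomness, $\delta=\varepsilon$ | evaluations | $\varepsilon^{-5}$ [16] | $\varepsilon^{-4}$ |

The constant $\mathfrak C$ does not depend on the widths or on the input and output dimensions. It is exponential in the depth, as is the worst-case Lipschitz constant of $\mathcal L$ on $\mathbb B_R$, which enters the previous bounds. The theorem concerns stationarity and not global optimality. We do not prove that the exponents in (ii)–(v) are optimal.

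### 1.1 Review of related results

**Generalized gradients.** The output of backpropagation is described through conservative fields in [2], and it is identified as a subgradient for networks with biases in [13, 19, 7]. Asymptotic convergence of stochastic subgradient methods under definability assumptions is proved in [5, 2, 1]. Rates for subgradient descent on semialgebraic functions are studied in [3].

**Complexity.** The bound $\delta^{-1}\varepsilon^{-3}$ is due, up to logarithms, to [26]. It was extended to a standard oracle in [6], which also gives faster methods in low dimension. Cutkosky, Mehta, and Orabona [4] obtain it for stochastic oracles and show that it is optimal for those. See [18, 17] for further lower bounds in the black-box model.

For general Lipschitz functions, deterministic dimension-free methods do not exist [15, 25]. For differences of convex functions, Kong and Lewis [16] give one that uses function values and a directional subgradient oracle. Jordan et al. [15] smooth ReLU circuits deterministically, with a bound that grows with the size of the circuit.

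**Smoothing.** Averaging a Lipschitz function over a ball of radius $\delta$ gives a gradient with Lipschitz constant of order $\sqrt d/\delta$ [8, 20]. The factor $\sqrt d$ is essentially unavoidable for efficient black-box smoothing [18]. Item (i) avoids it by using the structure of the objective, as Nesterov's smoothing [22] does in convex optimization. That integration in one monotone variable removes a kink is the principle of preintegration [11].

**Borrowed tools.** The layered bias shift is from [13, Lemma 3.5] and [7, Lemma 3.8]. Our outer method is the online-to-nonconvex conversion of [4] with an extragradient learner [21]; closely related learners are used for smooth objectives in [14, 23]. Our estimators use stratified sampling [12] and randomized multilevel Monte Carlo [9, 24]. The new ingredients are the scaling (4), the size-independent comparison estimates in Proposition 2.5, and the cell rule in Lemma 3.5.

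### 1.2 Structure of the article

Section 2 proves the smoothing result, Theorem 2.6. Section 3 constructs four estimators for averaged generalized gradients. Section 4 analyzes one training method that accepts any of these estimators (Theorem 4.3) and deduces Theorem 1.1.

## 2 Smoothing of the objective function along one direction

We first show that every pre-activation decreases along $-V$ at a speed comparable to the weights attached to its neuron (Lemma 2.4). These weights also bound the jump of the gradient when the neuron switches. The two factors cancel in Proposition 2.5, and this cancellation removes the dependence on the widths.

### 2.1 Mathematical framework for deep ANNs

**Setting 2.1.** Let $L,d,\mu,H,\mathcal L,\mathcal G,R,V$ be as in Theorem 1.1, and assume (1)–(4). We regard the quantities in (1) and (2), and $g$, as functions of the parameter. The data point $(x,y)\in\operatorname{supp}\mu$ is suppressed, and all estimates are uniform in it.

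The letter $C$ denotes constants, which may change from line to line, that are bounded by $R^{c'L}$ for a universal $c'$. Each recursion over the layers below is linear with a factor of at most $2R$, so it preserves this form.

A *hidden neuron* is a pair $(k,i)$ with $1\le k<L$ and $1\le i\le\ell_k$. Let $\theta_{[k,i]}\in\mathbb R^d$ be obtained from $\theta$ by keeping row $i$ of $W^k$ and column $i$ of $W^{k+1}$, and setting all other entries to zero. Define the seminorms
$$\nu^k_i(\theta)=|\theta_{[k,i]}|,\qquad\bar\nu^k_i(\theta)=\nu^k_i(\theta)+|b^k_i| .$$

A *profile* is a family $\nu=(\nu^k_i)$ of nonnegative numbers, indexed by the hidden neurons, with $|\nu^k|\le R$ for all $k$. It *dominates* $\theta$ if $\nu^k_i(\theta)\le\nu^k_i$ for all $(k,i)$. Let $V_\nu\in\mathbb R^d$ have the entry $(4R)^{k-L}\nu^k_i$ at $b^k_i$ and zeros elsewhere. For $\theta\in\mathbb B_R$ the family $\nu(\theta)$ is a profile and $V(\theta)=V_{\nu(\theta)}$.

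For fixed $k$ the vectors $\theta_{[k,i]}$ have disjoint supports. Together with $\sum_{j\ge1}(4R)^{-j}\le(2R)^{-1}$ this gives
$$|\nu^k(\theta)|\le|\theta|,\qquad|\bar\nu^k(\theta)|\le2|\theta|,\qquad|V_\nu|\le\tfrac12,\qquad|V(\vartheta)-V(\theta)|\le\tfrac12|\vartheta-\theta| . \tag{6}$$

**Lemma 2.2.** *Assume Setting 2.1, let $\theta,\vartheta\in\mathbb B_{2R}$, and let $(k,i)$ be a hidden neuron. Then:*

*(i) At $\theta$, the vector $g$ and all vectors $z^j,h^j,e^j,q^j$ have norm at most $C$. Moreover, $|e^k_i(\theta)|\le|q^k_i(\theta)|\le C\nu^k_i(\theta)$.*

*(ii) The maps $z^j$, $h^j$, and $e^L$ are $C$-Lipschitz on $\mathbb B_{2R}$.*

*(iii) It holds that $|z^k_i(\vartheta)-z^k_i(\theta)|\le C\bigl(\bar\nu^k_i(\vartheta-\theta)+\nu^k_i(\theta)|\vartheta-\theta|\bigr)$.*

*(iv) Every Lipschitz curve $\gamma\colon[0,1]\to\mathbb B_{2R}$ satisfies $\mathcal L(\gamma(1))-\mathcal L(\gamma(0))=\int_0^1\langle\mathcal G(\gamma(t)),\gamma'(t)\rangle\,dt$.*

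*Proof.* The norm bounds in (i) follow from (1)–(3) by induction over the layers. The last bound in (i) holds because $q^k_i=\langle W^{k+1}_{\cdot,i},e^{k+1}\rangle$. Next,
$$z^j(\vartheta)-z^j(\theta)=W^j(\vartheta-\theta)\,h^{j-1}(\vartheta)+b^j(\vartheta-\theta)+W^j(\theta)\bigl(h^{j-1}(\vartheta)-h^{j-1}(\theta)\bigr),$$
where $W^j(\cdot)$ and $b^j(\cdot)$ denote the components of a parameter vector. Since the ReLU is 1-Lipschitz, induction and (3) give (ii). Row $i$ of this identity with $j=k$ then gives (iii).

For a Lipschitz function $\varphi\colon[0,1]\to\mathbb R$ we have $(\max\{\varphi,0\})'=\mathbb 1_{\{\varphi>0\}}\varphi'$ almost everywhere. Applying this to each neuron shows that $\frac d{dt}H(z^L(\gamma(t)),y)=\langle g(\gamma(t)),\gamma'(t)\rangle$ for almost every $t$. Fubini's theorem yields (iv). ∎

The next statement is the only result on ANNs that we import.

**Proposition 2.3** ([7, Proposition 2.14 and Theorem 3.14]). *Assume Setting 2.1. Then for every $\theta\in\mathbb R^d$ the vector $\mathcal G(\theta)$ is a limiting Fréchet subgradient of $\mathcal L$ at $\theta$. In particular, $\mathcal G(\theta)\in\partial\mathcal L(\theta)$.*

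### 2.2 Monotonicity properties of the pre-activations

**Lemma 2.4.** *Assume Setting 2.1, let the profile $\nu$ dominate $\theta$, and let $(k,i)$ be a hidden neuron. Then for all $s<s'$,*
$$z^k_i(\theta-s'V_\nu)-z^k_i(\theta-sV_\nu)\le-\tfrac12(4R)^{k-L}\nu^k_i\,(s'-s). \tag{7}$$
*In particular, for every $a\ge0$ the set $\{s\in[0,1]\colon|z^k_i(\theta-sV_\nu)|\le a\}$ is an interval, and $\nu^k_i$ times its length is at most $Ca$.*

*Proof.* Let $Z^k$ and $Y^k$ be the increments of $z^k$ and $h^k$ between $s$ and $s'$, and put $\alpha_k=(4R)^{k-L}(s'-s)$. We show by induction that $|Y^{k-1}|\le\alpha_k/2$. This holds for $k=1$ because $Y^0=0$.

Suppose that it holds for some $k<L$. The weights are constant along the line and $|W^k_{i,\cdot}|\le\nu^k_i$. Hence
$$Z^k_i=\langle W^k_{i,\cdot},Y^{k-1}\rangle-\alpha_k\nu^k_i\in\bigl[-\tfrac32\alpha_k\nu^k_i,-\tfrac12\alpha_k\nu^k_i\bigr].$$
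This proves (7) in layer $k$. It also gives $|Y^k|\le|Z^k|\le\frac32R\alpha_k\le\alpha_{k+1}/2$, which closes the induction. The last assertion follows from (7). ∎

### 2.3 Comparison estimates for generalized gradients along a segment

**Proposition 2.5.** *Assume Setting 2.1, let the profile $\nu$ dominate $\theta\in\mathbb B_R$, let $\eta\in(0,1]$, and put $\theta_s=\theta-sV_\nu$. Let $[0,\eta]\ni s\mapsto\vartheta_s\in\mathbb B_{2R}$ be measurable, and let $\mathbf d\in[0,\infty)^d$ satisfy $|(\vartheta_s-\theta_s)_j|\le\mathbf d_j$ for all $s$ and $j$. Then for every measurable $\omega\colon[0,\eta]\to[-1,1]$,*
$$\Bigl|\int_0^\eta\omega(s)\bigl(g(\vartheta_s)-g(\theta_s)\bigr)\,ds\Bigr|\le C|\mathbf d| \tag{8}$$
*and*
$$\int_0^\eta|g(\vartheta_s)-g(\theta_s)|^2\,ds\le C|\mathbf d| . \tag{9}$$
*Both estimates also hold with $\mathcal G$ in place of $g$.*

*Proof.* Put $r=|\mathbf d|$. Since $g$ is bounded, we may assume that $r\le1$. For a function $\varphi$ of the parameter write $[\varphi]_s=\varphi(\vartheta_s)-\varphi(\theta_s)$.

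By Lemma 2.2(iii) and (6), for every hidden neuron and every $s$,
$$|[z^k_i]_s|\le u^k_i:=C\bigl(\bar\nu^k_i(\mathbf d)+\nu^k_ir\bigr),\qquad\text{and}\qquad|u^k|\le Cr .$$
If $[\chi^k_i]_s\neq0$, then $|z^k_i(\theta_s)|\le u^k_i$. Lemma 2.4 therefore gives
$$\nu^k_i\int_0^\eta|[\chi^k_i]_s|\,ds\le Cu^k_i . \tag{10}$$

Let $E^k_i=\int_0^\eta|[e^k_i]_s|\,ds$ for $1\le k\le L$. We claim that
$$|E^k|\le Cr . \tag{11}$$
For $k=L$, Minkowski's inequality and Lemma 2.2(ii) give $|E^L|\le\int_0^\eta|[e^L]_s|\,ds\le Cr$. For $k<L$ let $W^{k+1}$ denote the weight matrix of $\theta$, which is also that of $\theta_s$. Then
$$[e^k_i]_s=[\chi^k_i]_s\,q^k_i(\theta_s)+\chi^k_i(\vartheta_s)\Bigl(\bigl\langle[W^{k+1}_{\cdot,i}]_s,e^{k+1}(\vartheta_s)\bigr\rangle+\sum_jW^{k+1}_{j,i}[e^{k+1}_j]_s\Bigr).$$
We integrate the absolute value, and use $|q^k_i(\theta_s)|\le C\nu^k_i$, (10), and the Cauchy–Schwarz inequality. This yields
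$$E^k_i\le Cu^k_i+C\nu^k_i(\mathbf d)+\nu^k_i|E^{k+1}| .$$
Hence $|E^k|\le Cr+R|E^{k+1}|$, and (11) follows by backward induction.

Estimate (11) proves (8) for the bias components of $g$. For the weight components we write
$$[e^k(h^{k-1})^\top]_s=[e^k]_s\,h^{k-1}(\vartheta_s)^\top+e^k(\theta_s)\,[h^{k-1}]_s^\top .$$
The second term has norm at most $Cr$ for every $s$. After integration against $\omega$, row $i$ of the first term has norm at most $CE^k_i$. This proves (8).

The same decomposition gives $|[g]_s|^2\le Cr^2+C\sum_{k<L}|[e^k]_s|^2$. For $k<L$, Lemma 2.2(i) shows that $|[e^k_i]_s|\le C(\nu^k_i+\nu^k_i(\mathbf d))$. Consequently,
$$\int_0^\eta|[e^k]_s|^2\,ds\le C\sum_i\bigl(\nu^k_i+\nu^k_i(\mathbf d)\bigr)E^k_i\le C|E^k|\le Cr .$$
This proves (9). The statements for $\mathcal G$ follow by integration with respect to $\mu$ and Jensen's inequality. ∎

### 2.4 Regularity of the averaged objective function

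**Theorem 2.6.** *Assume Setting 2.1, let $\eta\in(0,1]$, and for $|\theta|<R$ let*
$$\mathcal L_\eta(\theta)=\frac1\eta\int_0^\eta\mathcal L(\theta-sV(\theta))\,ds,\qquad\mathcal G_\eta(\theta)=\frac1\eta\int_0^\eta\mathcal G(\theta-sV(\theta))\,ds .$$
*Then, on the open ball of radius $R$:*

*(i) $|\mathcal L_\eta-\mathcal L|\le C\eta$.*

*(ii) $\mathcal G_\eta$ is $C/\eta$-Lipschitz and $\mathcal G_\eta(\theta)\in\partial_\eta\mathcal L(\theta)$.*

*(iii) $\mathcal L_\eta$ is differentiable, $\nabla\mathcal L_\eta$ is $C/\eta$-Lipschitz, and $|\nabla\mathcal L_\eta-\mathcal G_\eta|\le C\eta$.*

*Proof.* By Lemma 2.2, $\mathcal L$ is $C$-Lipschitz on $\mathbb B_{2R}$. This gives (i).

The inclusion in (ii) follows from Proposition 2.3, because $\partial_\eta\mathcal L(\theta)$ is compact and convex. Given $\theta$ and $\vartheta$, apply Proposition 2.5 with $\nu=\nu(\theta)$, with $\vartheta_s=\vartheta-sV(\vartheta)$, and with $\mathbf d_j=|\vartheta_j-\theta_j|+|V(\vartheta)_j-V(\theta)_j|$. By (6), we obtain for all $|\omega|\le1$ that
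$$\Bigl|\int_0^\eta\omega(s)\bigl(\mathcal G(\vartheta-sV(\vartheta))-\mathcal G(\theta-sV(\theta))\bigr)\,ds\Bigr|\le C|\vartheta-\theta| . \tag{12}$$
The choice $\omega=1$ completes the proof of (ii).

For (iii) let $\hat\theta_{[k,i]}=\theta_{[k,i]}/\nu^k_i(\theta)$, with the value $0$ if the denominator vanishes. Define
$$c^k_i(\theta)=\int_0^\eta\frac s\eta\int e^k_i(\theta-sV(\theta))\,d\mu\,ds,\qquad K(\theta)=\sum_{k<L}(4R)^{k-L}\sum_ic^k_i(\theta)\,\hat\theta_{[k,i]} .$$
Along a segment $\vartheta=\theta+t\Delta$, the derivative of $\nu^k_i(\vartheta)$ equals $\langle\hat\vartheta_{[k,i]},\Delta\rangle$ for all but at most one $t$. Apply Lemma 2.2(iv) to the curves $t\mapsto\theta+t\Delta-sV(\theta+t\Delta)$ and average over $s$. This gives
$$\mathcal L_\eta(\theta+\Delta)-\mathcal L_\eta(\theta)=\int_0^1\bigl\langle(\mathcal G_\eta-K)(\theta+t\Delta),\Delta\bigr\rangle\,dt . \tag{13}$$

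Lemma 2.2(i) gives $|c^k_i(\theta)|\le C\eta\,\nu^k_i(\theta)$. For fixed $k$ the summands of $K$ have disjoint supports, so $|K|\le C\eta$.

By (12) with $\omega(s)=s/\eta$, we have $|c^k(\vartheta)-c^k(\theta)|\le C|\vartheta-\theta|$. The elementary inequality $\nu^k_i(\theta)\,|\hat\vartheta_{[k,i]}-\hat\theta_{[k,i]}|\le2\nu^k_i(\vartheta-\theta)$ gives
$$\bigl|c^k_i(\vartheta)\hat\vartheta_{[k,i]}-c^k_i(\theta)\hat\theta_{[k,i]}\bigr|\le|c^k_i(\vartheta)-c^k_i(\theta)|+C\eta\,\nu^k_i(\vartheta-\theta).$$
Summing the squares over $i$ shows that $K$ is $C$-Lipschitz. The vector field in (13) is therefore $C/\eta$-Lipschitz, and (13) identifies it as $\nabla\mathcal L_\eta$. ∎

**Remark 2.7** (The role of the biases). Without a bias, no data-independent averaging achieves this, even for one neuron. Let $\xi$ be a random vector in $\mathbb R^p$ with $|\xi|\le\eta$. Some coordinate vector $x$ satisfies $\mathbb E\langle\xi,x\rangle^2\le\eta^2/p$. With $a=2\eta/\sqrt p$ we get $\mathbb P(|\langle\xi,x\rangle|<a)\ge3/4$. Hence the slope of $w\mapsto\mathbb E\max\{\langle w+\xi,x\rangle,0\}$ in direction $x$ increases by at least $3/4$ between $-ax$ and $ax$. Any Lipschitz constant of its gradient is thus at least $3\sqrt p/(16\eta)$.

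## 3 Approximation of averaged generalized gradients

The training method needs the average of $\nabla\mathcal L_\eta$ over a step. Up to a small error, this is the average of $\mathcal G$ over a parallelogram. The integral is two-dimensional whatever the size of the network, which makes it possible to improve on plain Monte Carlo sampling.

### 3.1 Averages over parallelograms

**Setting 3.1.** Assume Setting 2.1, and let $\eta\in(0,1]$ and $T\in\mathbb N$. Let $(\theta,\Delta)$ be *admissible*, which means that $|\theta|+|\Delta|<R$ and $|\Delta|\le\eta/T$. Put $\nu=\nu(\theta)+\nu(\Delta)$ and
$$\Phi(s,t)=\theta+t\Delta-sV_\nu,\qquad\mathcal P(\theta,\Delta)=\frac1\eta\int_0^\eta\!\!\int_0^1\mathcal G(\Phi(s,t))\,dt\,ds .$$
A *$(\rho,\sigma)$-estimator* is a procedure that returns, for each admissible pair, a random vector $\widehat{\mathcal P}$ with $|\mathbb E\widehat{\mathcal P}-\mathcal P|\le\rho$ and $\mathbb E|\widehat{\mathcal P}-\mathcal P|^2\le\sigma^2$.

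Note that $\nu$ is a profile that dominates every point $\Phi(s,t)$, and that all these points lie in $\mathbb B_{2R}$.

**Lemma 3.2.** *Assume Setting 3.1. Then $\bigl|\mathcal P(\theta,\Delta)-\int_0^1\nabla\mathcal L_\eta(\theta+t\Delta)\,dt\bigr|\le C\eta$.*

*Proof.* Fix $t$. Since $V_\nu=V(\theta)+V(\Delta)$, (6) gives $|V_\nu-V(\theta+t\Delta)|\le|\Delta|$. Apply (8) at the base point $\theta+t\Delta$, with $\vartheta_s=\theta+t\Delta-sV(\theta+t\Delta)$ and $|\mathbf d|\le\eta|\Delta|$. It shows that $\frac1\eta\int_0^\eta\mathcal G(\Phi(s,t))\,ds$ is within $C|\Delta|$ of $\mathcal G_\eta(\theta+t\Delta)$. Now use Theorem 2.6(iii) and integrate over $t$. ∎

### 3.2 Minibatch, stratified, and deterministic approximations

**Lemma 3.3.** *Assume Setting 3.1. Then there exist:*

*(i) a $(0,CT^{-3/2})$-estimator that uses $T^3$ samples from $\mu$ and evaluates $g$ once per sample;*

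*(ii) a $(0,CT^{-3/2})$-estimator that uses at most $4T^{5/3}$ evaluations of $\mathcal G$;*

*(iii) a deterministic $(C/T,C/T)$-estimator that uses $T$ evaluations of $\mathcal G$.*

*Proof.* For (i), average $g(\Phi(s,t))$ over $T^3$ independent draws of $(x,y)\sim\mu$ and of a uniform point $(s,t)\in[0,\eta]\times[0,1]$. The claim follows from $|g|\le C$.

For (ii) and (iii), let $J\in\mathbb N$. Divide $[0,\eta]\times[0,1]$ into $J^2T$ rectangles with sides $\eta/(JT)$ and $1/J$. Let $\pi(s,t)$ be the lower left corner of the rectangle containing $(s,t)$. For fixed $t$, Proposition 2.5 applies at the base point $\theta+t\Delta$ with
$$\vartheta_s=\Phi(\pi(s,t)),\qquad\mathbf d_j=\frac{|\Delta_j|}J+\frac\eta{JT}(V_\nu)_j,\qquad|\mathbf d|\le\frac{2\eta}{JT}.$$

For $J=1$, estimate (8) shows that the mean of $\mathcal G\circ\Phi$ over the $T$ lower left corners is within $C/T$ of $\mathcal P$. This proves (iii).

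For (ii), draw one uniform point in each rectangle, independently, and average $\mathcal G\circ\Phi$ over these points. This estimator is unbiased. By (9), its variance is at most
$$\frac1{J^2T}\cdot\frac1\eta\int_0^1\!\!\int_0^\eta\bigl|\mathcal G(\Phi(s,t))-\mathcal G(\Phi(\pi(s,t)))\bigr|^2\,ds\,dt\le\frac C{J^3T^2}.$$
Take $J=\lceil T^{1/3}\rceil$. ∎

### 3.3 Backpropagation with fractional gates on a cell

For finitely many data points we can work inside the forward and backward passes. The switch of a neuron changes the gradient in its own parameters by $O(\nu^k_i)$, but changes the signal sent to the earlier layers only by $O((\nu^k_i)^2)$. We integrate the leading part of the first effect in closed form and sample what remains.

Assume Setting 3.1. Fix one data point and an integer $1\le M\le T$. We regard all network quantities as functions of $p=(s,t)$ through $\Phi$. For $l\in\mathbb N_0$ put $\tau_l=2^{-l}\eta/M$, so that $|\Delta|\le\tau_0$.

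The *cells of level $l$* are the rectangles of the grid on $[0,\eta]\times[0,1]$ with sides $\tau_l$ and $2^{-l}$. Each cell has four children of level $l+1$. A *column* consists of the cells of one level that have the same $t$-interval, so level $l$ has $2^l$ columns. A subscript $Q$ on a network quantity denotes its value at the lower left corner of the cell $Q$.

Two points $p,p'$ in a cell of level $l$ satisfy
$$|\Phi(p)-\Phi(p')|\le2\tau_l,\qquad\bar\nu^k_i(\Phi(p)-\Phi(p'))\le2^{-l}\bar\nu^k_i(\Delta)+\tau_l\nu^k_i .$$
Let $C_1\ge1$ be the constant in Lemma 2.2(iii), and put $a^k_i=C_1(\bar\nu^k_i(\Delta)/\tau_0+3\nu^k_i)$. Then
$$|z^k_i(p)-z^k_i(p')|\le\tau_la^k_i,\qquad\nu^k_i\le a^k_i,\qquad|a^k|\le C . \tag{14}$$
For a cell $Q$ of level $l$ define
$$S_Q=\bigl\{(k,i)\colon|z^k_{Q,i}|\le2\tau_la^k_i\bigr\},\qquad w_Q=\tau_l+\sum_{(k,i)\in S_Q}\nu^k_ia^k_i .$$
By (14), the gate $\chi^k_i$ is constant on $Q$ unless $(k,i)\in S_Q$.

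**Lemma 3.4.** *If $Q'$ is a child of $Q$, then $w_{Q'}\le w_Q$. The sum of $w_Q$ over any column is at most $C$.*

*Proof.* Let $Q$ have level $l$ and let $(k,i)\in S_{Q'}$. By (14), $|z^k_{Q,i}|\le2\tau_{l+1}a^k_i+\tau_la^k_i=2\tau_la^k_i$. Hence $S_{Q'}\subseteq S_Q$, which gives the first claim.

The lower left corners in a column of level $l$ have the same $t$ and are $\tau_l$ apart in $s$. By Lemma 2.4, a neuron with $\nu^k_i>0$ belongs to $S_Q$ for at most $1+Ca^k_i/\nu^k_i$ cells of the column. The column sum is therefore at most $\eta+\sum_{k,i}(\nu^k_ia^k_i+C(a^k_i)^2)\le C$. ∎

On a cell $Q$ we linearize the forward pass with the gates frozen. Let $\tilde h^0=x$ and
$$\tilde z^k(p)=W^k_Q\tilde h^{k-1}(p)+(W^k(p)-W^k_Q)h^{k-1}_Q+b^k(p),\qquad\tilde h^k=\chi^k_Q\odot\tilde z^k .$$
These functions are affine in $p$. Let $\tilde\chi^k_i$ be the fraction of the area of $Q$ on which $\tilde z^k_i>0$. Put $\tilde e^k=\tilde\chi^k\odot q^k_Q$ for $k<L$, put $\tilde e^L=e^L_Q$, and define
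$$A(Q)=\bigl(\tilde e^k(h^{k-1}_Q)^\top,\tilde e^k\bigr)_{k=1}^L .$$
Computing $A(Q)$ and $w_Q$ costs $O(1)$ units of work. It takes one forward pass, one backward pass, the propagation of two slopes, and, for each neuron, the area of the intersection of a rectangle with a half-plane.

**Lemma 3.5.** *Let $\bar g(Q)$ be the average of $g$ over the cell $Q$. Then $|A(Q)-\bar g(Q)|\le Cw_Q$.*

*Proof.* Let $Q$ have level $l$ and let $p\in Q$.

*Step 1: the backward signals.* By Lemma 2.2, $|q^{L-1}(p)-q^{L-1}_Q|\le C\tau_l$. For $2\le k<L$,
$$\begin{aligned}q^{k-1}(p)-q^{k-1}_Q={}&(W^k(p)-W^k_Q)^\top e^k(p)+(W^k_Q)^\top\bigl(\chi^k(p)\odot(q^k(p)-q^k_Q)\bigr)\\&+\sum_j\bigl(\chi^k_j(p)-\chi^k_{Q,j}\bigr)\,q^k_{Q,j}\,(W^k_Q)_{j,\cdot}^\top .\end{aligned}$$
Only neurons in $S_Q$ contribute to the sum, and each contributes at most $C(\nu^k_j)^2\le C\nu^k_ja^k_j$. Backward induction gives
$$|q^k(p)-q^k_Q|\le Cw_Q\qquad(k<L). \tag{15}$$

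*Step 2: the linearization error.* Let $m^k_i=\sup_Q|z^k_i-\tilde z^k_i|$. Then $m^1=0$, and
$$z^{k+1}-\tilde z^{k+1}=W^{k+1}_Q(h^k-\tilde h^k)+(W^{k+1}-W^{k+1}_Q)(h^k-h^k_Q),$$
$$h^k-\tilde h^k=\chi^k_Q\odot(z^k-\tilde z^k)+(\chi^k-\chi^k_Q)\odot z^k .$$
If $\chi^k_j(p)\ne\chi^k_{Q,j}$, then $(k,j)\in S_Q$ and $|z^k_j(p)|\le|z^k_j(p)-z^k_{Q,j}|\le\tau_la^k_j$. Therefore
$$m^{k+1}_i\le\sum_j|(W^{k+1}_Q)_{i,j}|\bigl(m^k_j+\tau_la^k_j\mathbb 1_{S_Q}(k,j)\bigr)+C\tau_l2^{-l}|W^{k+1}_{i,\cdot}(\Delta)| .$$
Column $j$ of $W^{k+1}_Q$ has norm at most $\nu^k_j$, and $2^{-l}|\Delta|\le\tau_l$. Taking the norm over $i$ gives $|m^{k+1}|\le R|m^k|+C\tau_lw_Q$. Hence
$$|m^k|\le C\tau_lw_Q . \tag{16}$$

*Step 3: the gates.* Let $\bar\chi^k_i$ be the average of $\chi^k_i$ over $Q$. The conditions $z^k_i>0$ and $\tilde z^k_i>0$ can disagree only where $|z^k_i|\le m^k_i$. Lemma 2.4, applied for each fixed $t$, gives $\nu^k_i|\bar\chi^k_i-\tilde\chi^k_i|\le Cm^k_i/\tau_l$. With $|q^k_{Q,i}|\le C\nu^k_i$ and (16), we obtain
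$$|(\bar\chi^k-\tilde\chi^k)\odot q^k_Q|\le Cw_Q . \tag{17}$$

Finally, replace $q^k(p)$, $h^{k-1}(p)$, and $e^L(p)$ by their values at the corner in the formula for $g(p)$. By (15) and Lemma 2.2(ii), this changes $g(p)$ by at most $Cw_Q$. The average of the resulting expression over $Q$ is $A(Q)$ with $\bar\chi$ in place of $\tilde\chi$. The claim now follows from (17). ∎

### 3.4 Multilevel approximations for empirical risks

**Proposition 3.6.** *Assume Setting 3.1, and let $\mu$ be the empirical measure of $n$ points. Then there exists a $(0,CT^{-3/2})$-estimator whose expected cost is at most $Cn^{2/3}T$ units of work.*

*Proof.* If $n>T^3$, use Lemma 3.3(i), since $T^3\le n^{2/3}T$. Otherwise let $M=\lceil Tn^{-1/3}\rceil$, so that $M\le T$ and $nM\le2n^{2/3}T$.

Fix one data point. For a cell $Q$ let $B(Q)$ be the mean of $A$ over the four children of $Q$, minus $A(Q)$. The mean of $\bar g$ over the children equals $\bar g(Q)$. Lemmas 3.4 and 3.5 therefore give $|B(Q)|\le Cw_Q$.

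Let $I$ be a cell of level $0$, and let $\mathcal Q_l(I)$ be the set of its $4^l$ subcells of level $l$. Draw $l\in\mathbb N_0$ with probability $p_l=\frac13(\frac23)^l$, draw $Q$ uniformly from $\mathcal Q_l(I)$, and set $X_I=B(Q)/p_l$. By Lemma 3.4,
$$\mathbb E|X_I|^2\le Cw_I\sum_{l\ge0}\frac{4^{-l}}{p_l}\sum_{Q\in\mathcal Q_l(I)}w_Q,\qquad\sum_I\sum_{Q\in\mathcal Q_l(I)}w_Q\le C2^l . \tag{18}$$
In particular, $X_I$ is square integrable.

By Lemma 3.5 and the second bound in (18), the mean of $A$ over $\mathcal Q_l(I)$ converges to $\bar g(I)$ as $l\to\infty$. The series for $\mathbb EX_I$ telescopes, and so $A(I)+\mathbb EX_I=\bar g(I)$.

Let $\bar X_I$ be the mean of $\lceil Mw_I\rceil$ copies of $X_I$, with all copies independent. Then
$$\frac1M\sum_I\bigl(A(I)+\bar X_I\bigr)$$
is an unbiased estimator of the average of $g\circ\Phi$ over $[0,\eta]\times[0,1]$. By Lemma 3.4, $\sum_I\lceil Mw_I\rceil\le CM$, so its expected cost is at most $CM$ units. By (18), its variance is at most
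$$\frac1{M^2}\sum_I\frac{\mathbb E|X_I|^2}{Mw_I}\le\frac C{M^3}\sum_{l\ge0}\frac{2^{-l}}{p_l}\le\frac C{M^3}.$$

Carry this out independently for the $n$ data points and take the mean. The expected cost is at most $CnM$, and the variance is at most $C/(nM^3)\le CT^{-3}$. ∎

## 4 Complexity analysis for the training of deep ANNs

In this section we combine Theorem 2.6 with the estimators of Section 3. As in [4], the increments of the parameter are chosen by an online learner. Smoothness keeps the noise-free part of the learner's regret from growing with the number of steps in an epoch, and this is the source of the acceleration.

### 4.1 Mathematical framework for the training method

**Setting 4.1.** Assume Setting 2.1, and let $\lambda$, $f$, $\theta_0$ be as in Theorem 1.1. Put $F=\mathcal L_\eta+\frac\lambda2|\cdot|^2$. By Theorem 2.6 there is a constant $C_0\ge1$, independent of $\eta$, such that on $\{|\theta|<R\}$ we have $|F-f|\le C_0\eta$ and $\nabla F$ is Lipschitz with constant $\beta=C_0/\eta$.

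Let $T\ge2$ and $0<\eta\le\min\{1/T,1/C_0\}$. Let $\Pi$ be the projection onto $\mathbb B_{\eta/T}$. Let $\widehat{\mathcal P}$ be a $(\rho,\sigma)$-estimator that uses fresh randomness at each call, and put
$$\mathcal E=T^{-2}+T\sigma^2+\rho+\eta .$$

Let $X_0=\theta_0$. In epoch $j\in\mathbb N_0$, set $\Theta_0=X_j$ and $v_0=0$, and for $t=1,\dots,T$ perform the step
$$\begin{aligned}
G'_t&=\widehat{\mathcal P}(\Theta_{t-1},v_{t-1})+\lambda\Theta_{t-1},&\quad\Delta_t&=\Pi(v_{t-1}-G'_t/\beta),\\
G_t&=\widehat{\mathcal P}(\Theta_{t-1},\Delta_t)+\lambda\Theta_{t-1},&\quad v_t&=\Pi(v_{t-1}-G_t/\beta),\\
\Theta_t&=\Theta_{t-1}+\Delta_t .
\end{aligned} \tag{19}$$
Put $\bar G_j=\frac1T\sum_{t=1}^TG_t$. Let $X_{j+1}=\Theta_T$ if $|\Theta_T|\le R-1$, and let $X_{j+1}=\theta_0$ otherwise.

Condition (5) implies $|\theta_0|\le R-1$, so $|X_j|\le R-1$ for all $j$. Since $|\Theta_t-X_j|\le t\eta/T$ and $\eta\le1/2$, all pairs passed to $\widehat{\mathcal P}$ are admissible.

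### 4.2 Descent estimates for one epoch

**Proposition 4.2.** *Assume Setting 4.1. Then for every $j\in\mathbb N_0$,*
$$\mathbb E\bigl[F(X_{j+1})-F(X_j)+\eta|\bar G_j|\bigr]\le C\eta\,\mathcal E \tag{20}$$
*and*
$$\mathbb E\bigl[\operatorname{dist}(\bar G_j,\partial_{2\eta}f(X_j))\bigr]\le C\mathcal E . \tag{21}$$

*Proof.* Let $\mathcal D(\theta,\Delta)=\int_0^1\nabla F(\theta+t\Delta)\,dt$. This map is $\beta/2$-Lipschitz in $\Delta$, and
$$F(\theta+\Delta)-F(\theta)=\langle\mathcal D(\theta,\Delta),\Delta\rangle . \tag{22}$$
Put $\zeta_t=G_t-\mathcal D(\Theta_{t-1},\Delta_t)$ and $\zeta'_t=G'_t-\mathcal D(\Theta_{t-1},v_{t-1})$. The vector $\Delta_t$ is determined before the call that produces $G_t$. Lemma 3.2 therefore gives
$$\mathbb E|\zeta_t|^2+\mathbb E|\zeta'_t|^2\le C(\sigma^2+\eta^2),\qquad|\mathbb E\langle\zeta_t,\Delta_t\rangle|\le C(\rho+\eta)\frac\eta T . \tag{23}$$

Let $u\in\mathbb B_{\eta/T}$. The variational inequalities for the two projections in (19) read
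$$\tfrac2\beta\langle G_t,v_t-u\rangle\le|v_{t-1}-u|^2-|v_t-u|^2-|v_t-v_{t-1}|^2,$$
$$\tfrac2\beta\langle G'_t,\Delta_t-v_t\rangle\le|v_{t-1}-v_t|^2-|\Delta_t-v_t|^2-|\Delta_t-v_{t-1}|^2 .$$
Moreover,
$$\begin{aligned}\tfrac2\beta\langle G_t-G'_t,\Delta_t-v_t\rangle&\le|\Delta_t-v_t|^2+\beta^{-2}|G_t-G'_t|^2\\&\le|\Delta_t-v_t|^2+\tfrac34|\Delta_t-v_{t-1}|^2+3\beta^{-2}\bigl(|\zeta_t|^2+|\zeta'_t|^2\bigr).\end{aligned}$$
Adding these three inequalities and summing over $t$ gives
$$\sum_{t=1}^T\langle G_t,\Delta_t-u\rangle\le\frac\beta2|u|^2+\frac3{2\beta}\sum_{t=1}^T\bigl(|\zeta_t|^2+|\zeta'_t|^2\bigr).$$

This holds for all $u$ on every sample path. We may therefore choose $u=-\frac\eta T\bar G_j/|\bar G_j|$, with $u=0$ if $\bar G_j=0$. By (22),
$$F(\Theta_T)-F(X_j)+\eta|\bar G_j|\le\frac{C_0\eta}{2T^2}+\frac{3\eta}{2C_0}\sum_{t=1}^T\bigl(|\zeta_t|^2+|\zeta'_t|^2\bigr)-\sum_{t=1}^T\langle\zeta_t,\Delta_t\rangle .$$
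By (23) and $T\eta\le1$, the right-hand side has expectation at most $C\eta\mathcal E$.

If $|\Theta_T|>R-1$, then $H\ge0$, (5), and $C_0\eta\le1$ give
$$F(\Theta_T)\ge\tfrac\lambda2(R-1)^2\ge f(\theta_0)+1\ge F(\theta_0).$$
Thus $F(X_{j+1})\le F(\Theta_T)$ in all cases, and (20) follows.

For (21), consider the parallelogram of the pair $(\Theta_{t-1},\Delta_t)$. Each of its points $\vartheta$ lies within $2\eta$ of both $X_j$ and $\Theta_{t-1}$, and $\mathcal G(\vartheta)+\lambda\vartheta\in\partial f(\vartheta)$ by Proposition 2.3. Hence the vector
$$P_t=\mathcal P(\Theta_{t-1},\Delta_t)+\lambda\Theta_{t-1}$$
is within $2\eta$ of the compact convex set $\partial_{2\eta}f(X_j)$. The same is then true for $\frac1T\sum_tP_t$.

Each $G_t-P_t$ is the sum of a vector of norm at most $\rho$ and a martingale difference with second moment at most $\sigma^2$. The left-hand side of (21) is therefore at most $2\eta+\rho+\sigma T^{-1/2}$. Since $2\sigma T^{-1/2}\le T\sigma^2+T^{-2}$, this proves (21). ∎

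### 4.3 Size-independent complexity bounds

**Theorem 4.3.** *Assume Setting 4.1 and let $N\in\mathbb N$. Let $\Theta$ be chosen uniformly from $X_0,\dots,X_{N-1}$. Then*
$$\mathbb E\bigl[\operatorname{dist}(0,\partial_{2\eta}f(\Theta))\bigr]\le\frac{R^2}{\eta N}+C\bigl(T^{-2}+T\sigma^2+\rho+\eta\bigr). \tag{24}$$
*If the estimator is deterministic, then (24) also holds for $\Theta=X_j$, where $j<N$ minimizes $|\bar G_j|$.*

*Proof.* We have $F\ge0$ and $F(\theta_0)\le f(\theta_0)+1\le R^2$. Summing (20) over $j<N$ gives
$$\frac1N\sum_{j<N}\mathbb E|\bar G_j|\le\frac{R^2}{\eta N}+C\mathcal E .$$
Both claims follow from this and (21). ∎

*Proof of Theorem 1.1.* Item (i) is Theorem 2.6 with $\eta=\delta$.

For (ii), (iii), and (iv) we use the estimators of Lemma 3.3(i), Lemma 3.3(ii), and Proposition 3.6, respectively. They have $\rho=0$ and $\sigma\le CT^{-3/2}$. The right-hand side of (24) is then at most $R^2/(\eta N)+C_2(T^{-2}+\eta)$ for a constant $C_2\ge C_0$. Choose
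$$\eta=\frac\delta{6C_2},\qquad N=\Bigl\lceil\frac{3R^2}{\eta\varepsilon}\Bigr\rceil,\qquad T=\Bigl\lceil\sqrt{3C_2/\varepsilon}\,\Bigr\rceil .$$
Since $\delta\le\varepsilon\le1$, the requirements of Setting 4.1 hold and $2\eta\le\delta$. Theorem 4.3 gives $\mathbb E[\operatorname{dist}(0,\partial_\delta f(\Theta))]\le\varepsilon$.

The number of steps is $NT\le C\delta^{-1}\varepsilon^{-3/2}$, and each step calls the estimator twice. In total the three methods use, respectively:

- $2NT^4\le C\delta^{-1}\varepsilon^{-3}$ samples;
- at most $8NT^{8/3}\le C\delta^{-1}\varepsilon^{-7/3}$ evaluations of $\mathcal G$;
- at most $CNn^{2/3}T^2\le Cn^{2/3}\delta^{-1}\varepsilon^{-2}$ units of work in expectation.

For (v) we use the estimator of Lemma 3.3(iii). After enlarging $C_2$, the right-hand side of (24) is at most $R^2/(\eta N)+C_2(T^{-1}+\eta)$. Define $\eta$ and $N$ as above, and take $T=\lceil3C_2/\varepsilon\rceil$. The requirements of Setting 4.1 hold again, and the second part of Theorem 4.3 yields a $(\delta,\varepsilon)$-stationary point. The method uses $2NT^2\le C\delta^{-1}\varepsilon^{-3}$ evaluations of $\mathcal G$. ∎
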